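\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\Tree}{\mathcal{T}}

\title{Every Homogeneous Decision Tree Is an Optimal Fluid Policy\\
on a Face: A Two-Server Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertsimas and Kim describe optimal policies of multiclass fluid queueing networks by decision trees whose splits are hyperplanes through the origin. We prove the converse. For every such tree with $N$ splits and $d$ features, we construct a network with two servers and at most $80Nd$ classes. On the face of its state space where exactly $d$ designated classes are non-empty, the optimal initial control is unique and is given by the tree, except possibly on the splits. Both resources are best possible: one server does not suffice, and some trees need $N(d-1)/3$ classes with any number of servers. The construction also simulates every ReLU network without biases. As a consequence, there are two-server networks with $n$ classes on which every tree with $2^{o(n)}$ splits has accuracy at most $1/2+o(1)$, for states drawn uniformly from the unit circle of a two-dimensional face.
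\end{abstract}

\section{Introduction}

A multiclass fluid queueing network (MFQNET) is a deterministic model of servers that divide their effort among several classes of work. Its optimal policies are used both to design policies for stochastic networks and to understand their structure. The classical solved cases are simple. With one server, a priority index rule is optimal \citep{CY93,BR00}. For several small networks with two servers, \citet{ABR95} obtain threshold rules with linear switching curves. Monotone switching curves are also known for several families of stochastic networks \citep{H84,WS87}.

\citet{BK23} give a structural theorem for all MFQNETs. Their Theorem 1 states that some optimal policy is constant on regions bounded by hyperplanes through the origin. They learn this policy with Optimal Classification Trees with hyperplane splits (OCT-H). In large networks, they fix which classes are non-empty, sample from the unit sphere of the resulting \emph{face} of the state space, and train a tree for that face. Trees of depth at most ten reach perfect test accuracy on networks with up to 33 servers.

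These findings suggest that a stronger theorem might hold. The control problem is convex and its constraints are very special. One could hope that the decision regions are always convex, connected or monotone, at least with two servers, or that a small tree always predicts most decisions correctly. In this paper, we show that none of this holds on general faces. Every labeled partition that their theorem allows occurs on a face of a two-server network.

The closest earlier results concern inverse parametric optimization. Following \citet{BDN08}, \citet{HGL13} show that every continuous piecewise affine function is a linear image of the solution of a parametric linear program. \citet{NORHN17} obtain every continuous piecewise affine control law from a linear optimal control problem. These constructions write the target function into freely chosen constraints. An MFQNET has no such freedom: fluid is conserved, routes are fixed, and two servers give only two capacity constraints. Computations have also been encoded in discrete stochastic control problems to prove hardness \citep{PT99,BKNPS19}. Those results do not address the shape of fluid policies. We know of no earlier universality result for MFQNETs.

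\medskip\noindent
Our contributions are the following.
\begin{enumerate}
\item We simulate any ReLU network without biases by a two-server MFQNET. On a face, the activations appear, up to scaling, as the times for which one server works on successive classes (Theorem~\ref{th:program}).
\item We realize every tree with $N$ splits through the origin and $d$ features as the unique optimal initial control on a face, away from the splits, with two servers and at most $80Nd$ classes (Theorem~\ref{th:tree}).
\item We give two-server networks with a two-dimensional face on which trees of subexponential size have accuracy at most $1/2+o(1)$, under the sampling distribution of \citet{BK23} (Corollary~\ref{th:accuracy}).
\item We extend Theorem~\ref{th:tree} to two-server reentrant lines with almost equal holding costs, at states where certain auxiliary classes also hold at least a small stock of fluid (Corollary~\ref{th:line}).
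\item We prove that some trees need $N(d-1)/3$ classes, so the size of our networks is optimal up to a constant factor for $d\ge2$ (Theorem~\ref{th:lower}).
\end{enumerate}

Section~\ref{sec:background} defines the problem and collects the tools. Section~\ref{sec:main} presents the construction and its consequences. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusions} concludes.

\paragraph{Notational conventions}
Vectors are boldface, $[n]=\{1,\dots,n\}$, and $a^+=\max(a,0)$. A dot denotes a time derivative. Statements about controls and derivatives hold almost everywhere. Once $d$ classes are designated, $(\bt,\bm 0)$ is the state in which they hold $\theta_1,\dots,\theta_d$ and all other classes are empty.

\section{Background}\label{sec:background}

This section states the control problem, recalls two facts about it, and defines what it means for a network to realize a tree.

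\subsection{Optimal Control of MFQNETs}

There are $m$ servers and $n$ classes. Class $i$ has a server $s(i)$, a service time $\tau_i=1/\mu_i>0$, an arrival rate $\lambda_i\ge0$ and a holding cost $c_i>0$. After service, its fluid moves to a fixed successor $i'$, which is another class or the exit. All fluid eventually reaches the exit, and each server has load less than one. Given $\bm x(0)$, the problem is
\begin{equation}\label{eq:fluid}
\begin{aligned}
\min\quad&\int_0^T\bm c^\top\bm x(t)\,dt\\
\text{s.t.}\quad&\dot x_i=\lambda_i-\mu_iu_i+\sum_{l:\,l'=i}\mu_lu_l,&&i\in[n],\\
&\sum_{i:\,s(i)=j}u_i\le1,&&j\in[m],\\
&\bm u,\bm x\ge\bm0.
\end{aligned}
\end{equation}
As in \citet{BK23}, the horizon is long. We call a vector $\bm u$ \emph{forced} at a state if, for all sufficiently large $T$, every optimal control from that state equals $\bm u$ on an initial interval of positive length.

\subsection{Properties of Optimal Controls}

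Problem~\eqref{eq:fluid} is a separated continuous linear program. The first lemma is the usual complementary slackness condition for such programs \citep{P96,W08}.

\begin{lemma}\label{th:verify}
Let $y_i$, $i\in[n]$, and $\bar p_j\ge0$, $j\in[m]$, be Lipschitz functions with $\bm y(T)=\bm0$, and put $y_{\rm exit}=0$. Suppose that the slacks
\[
\pi_i=c_i+\dot y_i,\qquad r_i=\tau_i\bar p_{s(i)}+y_{i'}-y_i
\]
are non-negative, and that some feasible control satisfies
\begin{equation}\label{eq:cs}
\pi_ix_i=0,\qquad r_iu_i=0,\qquad \bar p_j\Big(1-\sum_{s(i)=j}u_i\Big)=0\qquad\text{for all }i,j.
\end{equation}
Then this control is optimal, and every optimal control satisfies \eqref{eq:cs}.
\end{lemma}

\begin{proof}
Integration by parts shows that the cost of any feasible control is
\[
\bm y(0)^\top\bm x(0)+\int_0^T\Big(\bm y^\top\bm\lambda-\sum_j\bar p_j\Big)dt
+\int_0^T\Big[\sum_i(\pi_ix_i+r_i\mu_iu_i)+\sum_j\bar p_j\Big(1-\sum_{s(i)=j}u_i\Big)\Big]dt.
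\]
Only the last integral depends on the control. It is non-negative, and it vanishes exactly when \eqref{eq:cs} holds.
\end{proof}

The second lemma is needed only in Section~\ref{sec:lower}.

\begin{lemma}[\citealp{ANP83,P95}]\label{th:finite}
For every initial state and every finite $T$, Problem~\eqref{eq:fluid} has an optimal control that is piecewise constant with finitely many pieces.
\end{lemma}

\subsection{Decision Trees and ReLU Programs}

A \emph{homogeneous tree} $\Tree$ is a binary tree with $N\ge1$ splits, each of which tests the sign of a non-zero linear form in $\bt\in\mathbb R^d_{>0}$. Its leaves carry the labels $1,\dots,K$, where $K\le N+1$. A point $\bt$ is \emph{regular} if no form on its path vanishes, and $\Tree(\bt)$ is then the label it reaches. A network \emph{realizes} $\Tree$ if there are $d$ designated classes and $K$ distinct control vectors, one for each label, such that the vector for $\Tree(\bt)$ is forced at $(\bt,\bm0)$ for every regular $\bt$.

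A \emph{program} has inputs $\theta_1,\dots,\theta_d$ and $G\ge1$ gates
\[
z_k=\ell_k^+,\qquad \ell_k=\sum_v b_{kv}\,v,\qquad k\in[G],
\]
where the variable $v$ ranges over the inputs and $z_1,\dots,z_{k-1}$. We write $b_{kj}$ for the coefficient of $z_j$, and $W$ for the number of non-zero coefficients. Every ReLU network without biases is such a program.

\section{Two-Server Networks for Decision Trees}\label{sec:main}

We first build a network from a program and determine its optimal control. We then specialize to trees, work out an example, and extend the construction to reentrant lines.

\subsection{Construction}\label{sec:construction}

Fix a program. Let $R=G+1$, choose any $\sigma\in(0,1/(2R)]$ and $\kappa\ge1$, and set
\[
\omega=\frac1{16(R+1)^2},\qquad\delta=\sigma\omega\le\frac\omega4,\qquad\Lambda=(R+2)^2.
\]
Replacing each $z_k$ by $\eta^kz_k$ with $0<\eta<1$ multiplies every coefficient by a positive factor of at most $\eta$. We may therefore assume that
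\begin{equation}\label{eq:small}
\sum_{k,v}|b_{kv}|\le\delta.
\end{equation}
We add a variable $z_0$ that no gate uses, and put $\ell_0=0$. For $0\le k\le G$, define
\[
w_k=2(R-k),\qquad F_k=(R-k)(R+k+2),\qquad
a_0=\frac1{F_0},\qquad a_k=\frac1{F_k-1/4}\quad(k\ge1).
\]
Since $F_k=(R+1)^2-(k+1)^2$, we have $(R+1)^{-2}\le a_k\le1/(2R)$.

\paragraph{Routes}
A \emph{task} of size $\gamma$ and ratio $\alpha$ consists of two consecutive classes. Its \emph{front} class is at Server 1, with service time $\alpha\gamma$. Its \emph{back} class is at Server 2, with service time $\gamma$. Each task also has an integer \emph{weight} $w$. Table~\ref{tab:tasks} lists the tasks. All ratios lie in $[1/2,3/2]$.

\begin{table}[ht]\centering
\begin{tabular}{llccc}
\toprule
Task&Route&Size $\gamma$&Ratio $\alpha$&Weight $w$\\
\midrule
Opening task $i$, $i\in[d]$&$\theta_i$&$(1-\sigma)\omega$&$1/(1-\sigma)$&$4\Lambda+d-i$\\
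Barrier task&each $\theta_i$&$1$&$1$&$\Lambda$\\
Gate task $k$, $0\le k\le G$&$z_k$&$a_k$&$1/2$&$w_k$\\
Reading task, for $b_{kv}\ne0$&$v$&$a_k|b_{kv}|$&$1+\frac12\operatorname{sgn}b_{kv}$&$w_k$\\
Clock task $k$, $0\le k\le G$&each $\theta_i$&$1$&$1$&$w_k-1$\\
\bottomrule
\end{tabular}
\caption{The tasks of the network.}\label{tab:tasks}
\end{table}

There is one route for each variable. It visits its tasks in decreasing order of weight and then exits. The route of $\theta_i$ has no arrivals, and its first class is the $i$th designated class. The route of $z_k$ begins with an additional \emph{entry class} $e_k$ at Server 2, with service time $1$ and arrival rate $\sigma$. The number of classes is
\begin{equation}\label{eq:count}
n=2d(G+3)+3(G+1)+2W.
\end{equation}
The sizes on the route of $z_k$ sum to at most $(1+\delta)/(2R)\le1/2$. Hence both loads are at most $3R\sigma/2\le3/4$.

\paragraph{Holding costs}
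Set $\tilde c=0$ at the exit and at the entry classes. For a task whose back class has successor $j$, set
\[
\tilde c_{\rm front}=\tilde c_j+\gamma w,\qquad\tilde c_{\rm back}=\tilde c_j+\gamma(2R+1).
\]
Let $M_i>0$ be the total service time at Server 2 from class $i$, inclusive, to the exit. The holding costs are $c_i=\kappa M_i+\tilde c_i$.

Let $h_k$ be the sum of $\gamma w$ over the tasks on the route of $z_k$. Then
\begin{equation}\label{eq:h}
1>h_0>h_1>\dots>h_G>0.
\end{equation}
Indeed, $a_kw_k=2/(R+k+2-\epsilon_k)$ with $\epsilon_0=0$ and $0\le\epsilon_k\le1/4$. These numbers are at most $1/2$ and decrease in steps of at least $\frac32(2R+1)^{-2}>\delta$. By \eqref{eq:small}, the reading tasks add at most $\delta/2$ to each.

\medskip
The idea is as follows. Server 2 has spare capacity during a short initial window, and the term $\kappa M_i$ makes it worthwhile to use it. It can be used only to admit fluid from the entry classes. Later, the tasks of weight $w_k$ are processed together, and they load the two servers equally exactly when the amount admitted from $e_k$ equals $\ell_k$. The sizes make admission from $e_k$ slightly cheaper than admission from $e_0$ below this amount, and slightly more expensive above it. The optimal amount is thus $\ell_k^+$. The clock tasks separate the gates in time, so that the same two servers can enforce every gate.

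\subsection{Theoretical Results}\label{sec:theory}

Multiplying both fluid and time by a constant preserves optimality, so we fix $\bt>\bm0$ with $\sum_i\theta_i=1$. From now on each variable also denotes its value at $\bt$. By \eqref{eq:small} and induction, $z_k\le\sum_v|b_{kv}|$ for $k\ge1$. We give $z_0$ the value $\delta-\sum_{k\ge1}z_k\ge0$.

\paragraph{A candidate control}
Starting at time $0$, we run one \emph{stage} for each weight, in decreasing order of weight. During its stage, a task on the route of $v$ passes the amount $v$ through both of its classes at a constant rate. Stages of length zero are allowed.
\begin{itemize}
\item Opening stage $i$ has length $\omega\theta_i$. These stages fill the \emph{window} $[0,\omega]$. They use all of Server 1 and a fraction $1-\sigma$ of Server 2. We also divide the window into consecutive closed intervals $I_G,I_{G-1},\dots,I_0$, where $I_k$ has length $z_k/\sigma$. On $I_k$, Server 2 gives effort $\sigma$ to $e_k$, which matches the arrival rate of $e_k$ and admits the amount $z_k$.
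\item The barrier stage and the clock stages have length $1$ and use both servers fully.
\item Gate stage $k$, the stage of weight $w_k$, starts at a time $t_k$ and has length $L_k=a_k(z_k+\sum_v|b_{kv}|v)$. It uses Server 2 fully. Server 1 works for the time
\begin{equation}\label{eq:balance}
L_k-\tfrac12a_k(z_k-\ell_k)\le L_k,
\end{equation}
with equality if $k\ge1$ and $z_k>0$.
\end{itemize}
Let $E$ be the end of the last clock stage. At time $E$, only the entry classes hold fluid. We serve them at constant rates, passing the fluid straight to the exit, so that all of them empty at the same time $T^*>E$. We choose $T^*$ so that Server 2 is fully used, which is possible because its load is less than one. Server 1 keeps up, since each route $z_k$ needs less time there than at Server 2. After $T^*$ the network is kept empty. This control is feasible, and we take any $T\ge T^*$.

\paragraph{Prices}
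Let $P$ be the continuous function on $[\omega,\infty)$ that vanishes on $[E,\infty)$ and has slope $-w$ on the stage of weight $w$. Then
\[
t_k=\omega+1+k+\sum_{j<k}L_j,\qquad P(t_k)=(R-k)^2+\sum_{j\ge k}w_jL_j.
\]
Put $\Phi_k=w_kt_k+P(t_k)$. We have $w_k(k+1)+(R-k)^2=F_k$ and $\sum_jL_j\le\delta/R\le\omega$. Therefore $0\le\Phi_k-F_k\le4R\omega$, and
\begin{equation}\label{eq:Phi}
0\le a_k(\Phi_k-F_k)\le2\omega.
\end{equation}
Let $\psi$ be the continuous function on the window with $\psi(0)=0$ and slope $h_k$ on $I_k$. By \eqref{eq:h}, the maximum
\[
D_k=\max_{0\le t\le\omega}\big(h_kt-\psi(t)\big)
\]
is attained exactly on $I_k$. Both $\psi$ and $D_k$ take values in $[0,\omega]$.

The next lemma selects a price $q_k$ for Server 1 in each gate stage.

\begin{lemma}\label{th:multipliers}
There are $C\in[1/2,2]$ and $q_0,\dots,q_G\in[0,1]$, with $q_0=0$ and with $q_k=0$ whenever $z_k=0$, such that the numbers
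\[
C_k=a_k\big(\Phi_k-\tfrac12q_k\big)+\sum_{j>k}a_j\big(|b_{jk}|\Phi_j+\tfrac12b_{jk}q_j\big)
\]
satisfy $C_k\ge C+D_k$ for $0\le k\le G$, with equality whenever $z_k>0$.
\end{lemma}

\begin{proof}
Put $q_0=0$ and $C=a_0\Phi_0-D_0$, which lies in $[1-\omega,1+2\omega]$. No gate uses $z_0$, so $C_0=C+D_0$. We choose $q_G,\dots,q_1$ in this order. Let $\Gamma_k$ be the value of $C_k-C-D_k$ at $q_k=0$. Since $a_kF_k=1+a_k/4$ and $a_0F_0=1$,
\[
\Gamma_k-\frac{a_k}4=\big[a_k(\Phi_k-F_k)-a_0(\Phi_0-F_0)\big]+[D_0-D_k]
+\sum_{j>k}a_j\big(|b_{jk}|\Phi_j+\tfrac12b_{jk}q_j\big).
\]
The two brackets have absolute values at most $2\omega$ and $\omega$. By \eqref{eq:Phi}, $a_j(\Phi_j+1/2)\le2$, so the sum has absolute value at most $2\delta\le\omega$. As $4\omega\le a_k/4$, we obtain $0\le\Gamma_k\le a_k/2$. Take $q_k=2\Gamma_k/a_k$ if $z_k>0$, and $q_k=0$ otherwise.
\end{proof}

We now define continuous, piecewise linear functions $p_1$ and $p_2$, working backwards in time.
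\begin{itemize}
\item On $[t_0,\infty)$, let $p_1$ equal $q_k$ on gate stage $k$, vanish on $[E,\infty)$, and be linear on each clock stage. Let $p_2=P-p_1$. Here $|\dot p_1|\le1$ and $-2R\le\dot p_2\le0$, so $p_2\ge0$.
\item On the barrier stage $[\omega,t_0]$, let $p_2$ be linear with $p_2(\omega)=\psi(\omega)-C$, and let $p_1=P-p_2$. Then $\dot p_2=\beta$ and $\dot p_1=-\Lambda-\beta$, where $\beta=P(t_0)+C-\psi(\omega)\in[R^2,R^2+3]$.
\item On the window, let $p_2=\psi-C$. Choose $p_1$ so that $p_1/(1-\sigma)+p_2$ has slope $-w$ on the opening stage of weight $w$. Here $0<\dot p_2<1$ and $\dot p_1=-(1-\sigma)(w+\dot p_2)\le-3\Lambda$.
\end{itemize}
Thus $p_1\ge0$, $p_2\ge-2$ and $\dot p_2\ge-2R$ everywhere, and $p_1>0$ on the window. The next lemma says that, at these prices, each task is cheapest in its own stage.

\begin{lemma}\label{th:stage}
For every task, the function $\varphi(t)=wt+\alpha p_1(t)+p_2(t)$ has negative slope before the stage of the task, zero slope during it, and positive slope after it. Moreover, $p_1/2+p_2>0$ on $[0,E)$.
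\end{lemma}

\begin{proof}
After $E$, the slope is $w>0$. On a gate or clock stage of weight $\bar w$,
\[
\dot\varphi=w-\bar w+(\alpha-1)\dot p_1.
\]
The last term has absolute value at most $1/2$. It vanishes if $w=\bar w$, because $\dot p_1=0$ on gate stages and $\alpha=1$ for clock tasks. Weights are integers, so $\dot\varphi$ has the sign of $w-\bar w$.

On the barrier stage, $\dot\varphi=w-\Lambda-(\alpha-1)(\Lambda+\beta)$. This is zero for barrier tasks. For opening tasks it is at least $3\Lambda-(\Lambda+\beta)/2>0$. For the remaining tasks it is at most $(4R+\beta-\Lambda)/2\le-1/2$.

On an opening stage of weight $\bar w$, the slope is $w-\bar w$ for opening tasks. For all other tasks it is at most $\Lambda-3\Lambda/2+1<0$.

The same estimates with $w=0$ and $\alpha=1/2$ show that $p_1/2+p_2$ decreases strictly on $[0,E]$. Its value at $E$ is zero.
\end{proof}

We can now prove that the network executes the program.

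\begin{theorem}\label{th:program}
For every program, the two-server network of Section~\ref{sec:construction}, whose size is given by \eqref{eq:count}, has the following properties at each state $(\bt,\bm0)$ with $\bt>\bm0$.
\begin{enumerate}
\item[(a)] For all sufficiently large $T$, every optimal control starts by giving effort $\sigma$ to $e_G,\dots,e_1$ in turn. The time given to $e_k$ is $z_k(\bt)/\sigma$, with the gates scaled as in \eqref{eq:small}.
\item[(b)] There are distinct vectors $\bm u^0,\dots,\bm u^G$, independent of $\bt$, such that $\bm u^k$ is forced when $z_k$ is the last positive gate, and $\bm u^0$ is forced when all gates vanish.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct the functions required by Lemma~\ref{th:verify}. For each task, let
\[
g(t)=\min_{t'\ge t}\varphi(t')-wt.
\]
By Lemma~\ref{th:stage}, $g=\min\varphi-wt$ until the stage of the task ends, and $g=\alpha p_1+p_2$ once the stage has begun. Also $g\ge0$, because $\alpha p_1+p_2\ge p_1/2+p_2\ge0$ at all times.

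Set $\tilde y=0$ at the exit and at the entry classes. For a task whose back class has successor $j$, set
\[
\tilde y_{\rm front}=\tilde y_j+\gamma g,\qquad\tilde y_{\rm back}=\tilde y_j+\gamma p_2.
\]
Finally, let
\[
y_i=\tilde y_i+\kappa M_i(T^*-t)^+,\qquad\bar p_1=p_1,\qquad\bar p_2=p_2+\kappa(T^*-t)^+.
\]
All $\tilde y_i$ vanish after $E$, so $\bm y(T)=\bm0$. Since $T^*-t_0>R\ge2$, the price $\bar p_2$ is positive before $T^*$, and it is zero afterwards. In $r_i$ the terms containing $\kappa$ cancel, because $M_i-M_{i'}$ is $\tau_i$ at Server 2 and $0$ at Server 1. Furthermore,
\[
\pi_i=\tilde\pi_i+\kappa M_i\mathbf 1\{t>T^*\},\qquad\text{where }\tilde\pi_i=\tilde c_i+\dot{\tilde y}_i.
\]

\emph{Front classes.} Here $\tilde\pi$ is the sum of $\gamma(w+\dot g)$ over the task and the later tasks of its route. It is zero until the stage of the task ends and positive afterwards. The slack $r=\gamma\big(\varphi(t)-\min_{t'\ge t}\varphi(t')\big)$ is positive before the stage begins and zero from then on. The candidate control holds no fluid in this class after its stage and does not serve it before its stage, as \eqref{eq:cs} requires.

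\emph{Back classes.} Here $r=0$ and $\tilde\pi=\tilde\pi_j+\gamma(2R+1+\dot p_2)>0$, with $\tilde\pi_{\rm exit}=0$. The candidate control keeps these classes empty.

\emph{Entry classes.} Here $\tilde\pi=0$, and the class is empty after $T^*$. The other slack of $e_k$ is $r=p_2+\sum\gamma g$, with the sum over the route of $z_k$. A task in gate stage $j$ has $\min\varphi=\Phi_j+(\alpha-1)q_j$. Hence $r=p_2+C_k-h_kt$ for $t\le t_0$. On the window this reads
\[
r=(C_k-C-D_k)+\big(D_k-h_kt+\psi(t)\big).
\]
By Lemma~\ref{th:multipliers}, this is non-negative. It is positive outside $I_k$, and zero on $I_k$ if $z_k>0$. On the barrier stage $r$ increases, since $\beta>h_k$. After $t_0$ it is non-negative because $p_2,g\ge0$, and after $E$ it is zero. Thus $r=0$ whenever the candidate control serves $e_k$.

\emph{Servers.} Server 2 is fully used until $T^*$. By \eqref{eq:balance}, Server 1 has spare capacity only after $E$, in gate stage $0$, and in gate stages with $z_k=0$. At all those times $p_1=0$.

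Lemma~\ref{th:verify} therefore applies, and every optimal control satisfies \eqref{eq:cs}. Consider any optimal control on the window. The back classes are empty, so the two classes of each task have equal throughput. During opening stage $i$, the front classes of later stages are not served, because their slacks $r$ are positive. The front classes of earlier opening stages are empty, because their slacks $\pi$ are positive. They have no inflow, so they are not served either.

Since $\bar p_1>0$, Server 1 gives all its effort to opening task $i$. The back class of this task then takes effort $1-\sigma$. Since $\bar p_2>0$, Server 2 gives the remaining effort $\sigma$ to the entry classes. In the interior of $I_k$, every entry class other than $e_k$ has positive slack $r$. This proves (a).

For (b), let $\bm u^k$ give efforts $1$ and $1-\sigma$ to the two classes of opening task 1, effort $\sigma$ to $e_k$, and no effort elsewhere. The first interval $I_k$ of positive length is the one with the largest $k$ such that $z_k>0$.
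\end{proof}

Our main result follows by writing a tree as a program.

\begin{theorem}\label{th:tree}
Every homogeneous tree with $N$ splits and $d$ features is realized by an MFQNET with two servers and at most $80Nd$ classes.
\end{theorem}

\begin{proof}
We attach a non-negative signal to each node. The signal of the root is the gate $(\sum_i\theta_i)^+$. Consider a child of a node with signal $S$, and orient the splitting form $H$ so that it is positive on the side of this child. The three gates
\[
S_1=H^+,\qquad S_2=(S-S_1)^+,\qquad S_3=(S-S_2)^+=\min(S,H^+)
\]
compute the signal $S_3$ of the child. At a regular point, the leaf that is reached has a positive signal and all other leaves have signal zero. We end the program with one gate for each label, which adds the signals of the leaves with that label. The last positive gate is then the gate of $\Tree(\bt)$, and Theorem~\ref{th:program}(b) applies.

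We have $G\le7N+2$ and $W\le d+2N(d+4)+N+1$. By \eqref{eq:count}, $n\le18Nd+12d+39N+11\le80Nd$.
\end{proof}

In particular, take any finite family of hyperplanes through the origin and label the regions of the positive orthant arbitrarily. Away from the hyperplanes, this labeling is the optimal policy on a face of a two-server network. Decision regions on a face therefore need not be convex, connected or monotone in any coordinate.

\subsection{Example}

A program can be far shorter than any tree that approximates it. We use the iterated tent map, with which \citet{T16} separates deep networks from shallow networks and decision trees. The distribution below is the one from which Algorithm 1 of \citet{BK23} draws initial states on a face with two non-empty classes.

\begin{corollary}\label{th:accuracy}
For each integer $\nu\ge1$ there is a two-server MFQNET with at most $24\nu+39$ classes and the following property. Let $\bt$ be uniform on the positive quarter of a circle centered at the origin. Almost surely, one of two fixed controls is forced at $(\bt,\bm0)$. Any classifier whose output is determined by $N$ affine splits, such as a tree or an ensemble of trees, predicts this control with probability at most
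\[
\frac12+\frac{2N+1}{2^\nu}.
\]
\end{corollary}

\begin{proof}
Write $S=\theta_1+\theta_2$ and $f_0=\theta_1$. Use the gates
\[
\hat f_j=(2f_{j-1}-S)^+,\qquad f_j=(2f_{j-1}-2\hat f_j)^+,\qquad j\in[\nu],
\]
followed by $(S-2f_\nu)^+$ and $(2f_\nu-S)^+$. Then $G=2\nu+2$ and $W=5\nu+5$, which gives the stated size. By Theorem~\ref{th:program}(b), the sign of $2f_\nu-S$ determines which of two controls is forced.

The ratio $f_\nu/S$ is the $\nu$th iterate of the map $\xi\mapsto\min(2\xi,2-2\xi)$, evaluated at $\xi=\theta_1/S$. On each dyadic interval of length $2^{-\nu}$, one control is therefore forced on the left half and the other on the right half. The density of $\xi$ is $(2/\pi)/(\xi^2+(1-\xi)^2)$. Its maximum and its total variation both equal $4/\pi$.

The $N$ lines meet the circle in at most $2N$ points, so the prediction is constant in the interior of all but $2N$ of these intervals. On an interval where it is constant, the mass classified correctly exceeds half the mass of the interval by at most $2^{-\nu-2}$ times the oscillation of the density there. On each other interval, the excess is at most $(2/\pi)2^{-\nu}$. The total excess is at most $(4N+1)/(\pi2^\nu)$.
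\end{proof}

Accuracy of 51\% on these networks thus requires $2^{\Omega(n)}$ splits, whatever the training algorithm and the amount of data.

\subsection{Extension to Reentrant Lines}

In a reentrant line, all classes lie on a single route and only the first class has arrivals. Theorem~\ref{th:tree} extends to such lines if the entry classes start with some fluid.

\begin{corollary}\label{th:line}
Let $\Tree$ be a homogeneous tree with $N$ splits and $d$ features, and let $\varepsilon>0$. There is a two-server reentrant line with $O(Nd)$ classes and holding costs in $[1,1+\varepsilon]$, with $d$ designated classes, $O(N)$ entry classes and a distinct control for each label, for which the following holds. If the designated classes hold a regular $\bt$, each entry class holds at least $\varepsilon\sum_i\theta_i$, and the other classes are empty, then the control for $\Tree(\bt)$ is forced.
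\end{corollary}

\begin{proof}
Take the network of Theorem~\ref{th:tree} with $\sigma\le\varepsilon$ and remove its arrivals. Append to each route a \emph{link}, which is a task of ratio $1/2$. Make each link so large that the route and its link together need at least as much time at Server 2 as at Server 1. Join the routes into one line, starting with the route of $z_0$.

The old classes keep their values of $\tilde c$ and $\tilde y$. The front class of a link takes the place of the exit and gets $\tilde c=0$ and $\tilde y=0$. Its back class is treated like every other back class. Compute $M_i$ along the whole line, and define $c_i$ and $y_i$ as before. By enlarging the last link and then $\kappa$, we make all ratios $c_i/c_j$ at most $1+\varepsilon$. A common rescaling of the costs, which does not affect optimal controls, then places them in $[1,1+\varepsilon]$. Give $e_0$ any arrival rate for which the loads are less than one.

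Normalize $\sum_i\theta_i=1$. Each $e_k$ holds at least $\varepsilon\ge\delta\ge z_k$, so the candidate control remains feasible up to time $E$. All fluid is then in entry classes and front classes of links, where $\tilde\pi=0$. We empty these classes linearly by a common time $T^*$, passing the fluid straight through the rest of the line and using Server 2 fully. The choice of the links ensures that Server 1 keeps up.

The slacks $\tilde\pi$ and $r$ of the old classes are unchanged. Consider a link of size $\gamma$ with successor $j$. Its back class has $r=0$ and $\tilde\pi>0$. Its front class has
\[
r=\gamma(p_1/2+p_2)+\tilde y_j.
\]
Here $j$ is an entry class, the front class of an opening task, or the exit, so $\tilde y_j\ge0$. By Lemma~\ref{th:stage}, $r$ is positive before $E$ and zero afterwards. Lemma~\ref{th:verify} applies again, and no optimal control moves fluid through a link before $E$. The argument on the window in the proof of Theorem~\ref{th:program} is therefore unchanged.
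\end{proof}

\section{Lower Bounds on the Size of the Network}\label{sec:lower}

We now show that Theorem~\ref{th:tree} is tight in both resources. With one server, a priority index rule is optimal \citep{CY93,BR00}, and its control depends only on which classes are non-empty. One server therefore cannot realize a tree that takes two different values at regular points.

For the number of classes, we compare the $3n$ parameters of a network with the $N(d-1)$ parameters of a tree. This needs a uniform version of Lemma~\ref{th:finite}. Bounds of this kind are familiar from the theory of base sequences \citep{W08}, and we include a proof that needs no non-degeneracy assumption.

\begin{lemma}\label{th:pieces}
Problem~\eqref{eq:fluid} has a piecewise constant optimal control with at most $Q=2^{2n+m}$ pieces.
\end{lemma}

\begin{proof}
By Lemma~\ref{th:finite}, we can take an optimal piecewise constant control with the fewest pieces. The slope of $\bm c^\top\bm x$ increases strictly from each piece to the next. Otherwise, replacing two adjacent pieces by their time average would preserve feasibility without increasing the cost.

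Fix a piece, and let $Z$ be the set of classes that are empty throughout it. The other classes are positive in its interior. The control lies in the polytope $U_Z$ of vectors $\bm u\ge\bm0$ that satisfy the capacity constraints and give $\dot x_i=0$ for $i\in Z$. Write it as a convex combination of vertices with positive coefficients. These vertices all give the same slope of $\bm c^\top\bm x$. If they did not, we could use them in increasing order of slope on a short interior subinterval, for times proportional to their coefficients. This would be feasible, reach the same state and cost less.

Each slope is thus attained at a vertex of some $U_Z$. There are $2^n$ sets $Z$, and each $U_Z$ has at most $2^{n+m}$ vertices.
\end{proof}

\begin{theorem}\label{th:lower}
For all $N\ge1$ and $d\ge2$, there is a homogeneous tree with $N$ splits, real coefficients and two labels such that every MFQNET that realizes it, with any number of servers, has at least $N(d-1)/3$ classes.
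\end{theorem}

\begin{proof}
Choose numbers $\zeta_{ji}\in(j,j+1)$, for $j\in[N]$ and $i\in[d-1]$, that are algebraically independent over $\mathbb Q$. Let $H_j=\theta_d-\sum_{i<d}\zeta_{ji}\theta_i$. On the positive orthant, $H_1>\dots>H_N$. A chain of $N$ splits therefore computes the parity of the number of positive $H_j$. Suppose that a network with $n$ classes realizes this tree, and let $\mathbb F=\mathbb Q(\bm\lambda,\bm\mu,\bm c)$.

Fix a rational regular point $\bt^\circ$. Let $O$ be the set of $\bt>\bm0$ such that, for all sufficiently large $T$, the states $(\bt,\bm0)$ and $(\bt^\circ,\bm0)$ have optimal controls with at most $Q$ pieces and the same initial value. A regular point lies in $O$ exactly when it has the label of $\bt^\circ$.

The feasibility conditions and the cost of a control with at most $Q$ pieces are polynomial in the initial state, the durations and the control values, with coefficients in $\mathbb F$. By Lemma~\ref{th:pieces}, optimality can be tested against such controls alone. Hence $O$ is defined by a first-order formula over the reals with coefficients in $\mathbb F$. By quantifier elimination \citep{T51}, membership in $O$ is determined by the signs of finitely many non-zero polynomials in $\mathbb F[\bt]$. Their product $f$ vanishes on the boundary of $O$, and therefore at every positive point with $H_j=0$.

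Choose $d-1$ linearly independent positive rational vectors $\bm\xi\in\mathbb Q^{d-1}$ for which $f(\bm\xi,\cdot)$ is not the zero polynomial. For each of them, $\sum_i\zeta_{ji}\xi_i$ is a root of $f(\bm\xi,\cdot)$ and so is algebraic over $\mathbb F$. Solving the linear system shows that every $\zeta_{ji}$ is algebraic over $\mathbb F$. The transcendence degree of $\mathbb F$ is at most $3n$, so $N(d-1)\le3n$.
\end{proof}

For $N\ge7$ this bound exceeds $d$. The auxiliary classes in Theorem~\ref{th:tree} are therefore unavoidable: not every tree can be realized with all classes as features.

\section{Conclusions}\label{sec:conclusions}

We showed that every homogeneous decision tree is, away from its splits, the unique optimal policy on a face of a two-server fluid network. For $d\ge2$, the number of classes needed in the worst case is $\Theta(Nd)$. No further restriction on the shape of the decision regions of a face can thus be added to the structural theorem of \citet{BK23}, and the accuracy that they observe with small trees does not extend to all networks.

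Our networks have specially chosen parameters, and Corollary~\ref{th:accuracy} concerns classification accuracy rather than holding cost. The results are therefore consistent with small trees working well on random instances or attaining nearly optimal cost. We leave open whether Theorem~\ref{th:tree} holds when all holding costs are exactly equal.

\begin{thebibliography}{99}

\bibitem[Anderson et~al.(1983)]{ANP83}
E.~J. Anderson, P.~Nash and A.~F. Perold. Some properties of a class of continuous linear programs. \emph{SIAM Journal on Control and Optimization} 21, 1983.

\bibitem[Avram et~al.(1995)]{ABR95}
F.~Avram, D.~Bertsimas and M.~Ricard. Fluid models of sequencing problems in open queueing networks: an optimal control approach. In \emph{Stochastic Networks}, Springer, 1995.

\bibitem[Baes et~al.(2008)]{BDN08}
M.~Baes, M.~Diehl and I.~Necoara. Every continuous nonlinear control system can be obtained by parametric convex programming. \emph{IEEE Transactions on Automatic Control} 53, 2008.

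\bibitem[Balaji et~al.(2019)]{BKNPS19}
N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez and M.~Shirmohammadi. On the complexity of value iteration. In \emph{ICALP}, 2019. arXiv:1807.04920.

\bibitem[B\"auerle and Rieder(2000)]{BR00}
N.~B\"auerle and U.~Rieder. Optimal control of single-server fluid networks. \emph{Queueing Systems} 35, 2000.

\bibitem[Bertsimas and Kim(2023)]{BK23}
D.~Bertsimas and C.~W. Kim. Optimal control of multiclass fluid queueing networks: a machine learning approach. arXiv:2307.12405, 2023.

\bibitem[Chen and Yao(1993)]{CY93}
H.~Chen and D.~D. Yao. Dynamic scheduling of a multiclass fluid network. \emph{Operations Research} 41, 1993.

\bibitem[Hajek(1984)]{H84}
B.~Hajek. Optimal control of two interacting service stations. \emph{IEEE Transactions on Automatic Control} 29, 1984.

\bibitem[Hempel et~al.(2013)]{HGL13}
A.~Hempel, P.~J. Goulart and J.~Lygeros. Every continuous piecewise affine function can be obtained by solving a parametric linear program. In \emph{European Control Conference}, 2013.

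\bibitem[Nguyen et~al.(2017)]{NORHN17}
N.~A. Nguyen, S.~Olaru, P.~Rodriguez-Ayerbe, M.~Hovd and I.~Necoara. Constructive solution of inverse parametric linear/quadratic programming problems. \emph{Journal of Optimization Theory and Applications} 172, 2017.

\bibitem[Papadimitriou and Tsitsiklis(1999)]{PT99}
C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Mathematics of Operations Research} 24, 1999.

\bibitem[Pullan(1995)]{P95}
M.~C. Pullan. Forms of optimal solutions for separated continuous linear programs. \emph{SIAM Journal on Control and Optimization} 33, 1995.

\bibitem[Pullan(1996)]{P96}
M.~C. Pullan. A duality theory for separated continuous linear programs. \emph{SIAM Journal on Control and Optimization} 34, 1996.

\bibitem[Tarski(1951)]{T51}
A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

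\bibitem[Telgarsky(2016)]{T16}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.

\bibitem[Weber and Stidham(1987)]{WS87}
R.~R. Weber and S.~Stidham. Optimal control of service rates in networks of queues. \emph{Advances in Applied Probability} 19, 1987.

\bibitem[Weiss(2008)]{W08}
G.~Weiss. A simplex based algorithm to solve separated continuous linear programs. \emph{Mathematical Programming} 115, 2008.

\end{thebibliography}
\end{document}
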